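\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[top=2.5cm,bottom=2.5cm,left=3cm,right=3cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Diag}{\operatorname{Diag}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Rnp}{\mathbb{R}^{n\times p}}
\newcommand{\SM}{\mathcal{S}_M}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Pj}{\mathcal{P}}
\newcommand{\tp}{^\top}
\newcommand{\inner}[1]{\left\langle #1 \right\rangle}
\newcommand{\norm}[1]{\left\Vert #1 \right\Vert}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{A short proof of global equivalence for a sixth-order penalty function
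over the generalized Stiefel manifold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Jiang, Xiao and Liu introduced a sixth-order penalty function \eqref{cdfcp} for
optimization over the expectation-formulated generalized Stiefel manifold
\eqref{soegs}. Their main theorem says that the two problems are globally
equivalent when the penalty parameter is large: every stationary point of
\ref{cdfcp} is a stationary point of \ref{soegs} or a strict saddle point, and
the second-order stationary points coincide. We derive this theorem from one
scalar inequality for the derivative of the penalty function with respect to a
singular value. The Hessian operator of the penalty function is never formed,
and the second-order statement follows from a comparison of function values.
The proof is self-contained, works under a smaller threshold for the penalty
parameter, and covers rank-deficient stationary points, where the test
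direction of the original proof vanishes.
\end{abstract}

\section{Introduction}

This paper concerns the problem
\begin{equation}\tag{SOEGS}\label{soegs}
\begin{aligned}
\min_{X\in\Rnp}\quad & f(X)\\
\mathrm{s.~t.}\quad & X\tp MX=I_p,
\end{aligned}
\end{equation}
where $p\le n$, and both $f=\mathbb{E}[f_\xi]$ and $M=\mathbb{E}[M_\theta]$ are
expectations. Only the following properties of $f$ and $M$ are used, so the
underlying distributions play no further role.

\begin{assumption}[Blanket assumptions]\label{as:blanket}\leavevmode
\begin{enumerate}[(1)]
\item The function $f$ has an $L_g$-Lipschitz gradient on $\Rnp$.
\item The matrix $M\in\R^{n\times n}$ is symmetric and positive definite.
\end{enumerate}
\end{assumption}

The feasible set $\SM:=\{X\in\Rnp: X\tp MX=I_p\}$ is the generalized Stiefel
manifold. It arises, for example, in canonical correlation analysis, where $M$
is a covariance matrix known only through samples \cite{JXL24,VAGA24}. Iterates
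then cannot be kept feasible. For this reason Jiang, Xiao and Liu \cite{JXL24}
replace \ref{soegs} by the unconstrained minimization of
\begin{equation}\tag{CDFCP}\label{cdfcp}
h(X):=f(\A(X))+\frac{\beta}{6}\tr\left((X\tp MX)^3-3X\tp MX\right),
\end{equation}
where $\A(X):=X\left(\frac32I_p-\frac12X\tp MX\right)$ and $\beta>0$.

The replacement is justified by their global equivalence theorem
\cite[Theorems 3.12 and 3.14]{JXL24}. Let $f$ be twice differentiable and let
$\beta$ exceed an explicit threshold. The theorem states that each first-order
stationary point of \ref{cdfcp} is a first-order stationary point of
\ref{soegs} or a strict saddle point of $h$, and that the two problems have the
same second-order stationary points in all of $\Rnp$. Our purpose is to give a
simpler proof of it.

\subsection{Related works}

The mapping $\A$ entered penalty methods through the function ExPen of Xiao and
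Liu \cite{XL21}, which has $M=I_n$ and a quartic penalty term. Locally exact
versions are known for general equality constraints \cite{XLT22}, for singular
$M$ \cite{JXL26}, and for other orthogonality constraints \cite{ZLXT26}. All of
these papers work with an explicit formula for the Hessian of the penalty
function. For the global theorem on \ref{cdfcp}, we know of no proof other than
that of \cite{JXL24}.

That proof passes through ten intermediate results. It writes out $\nabla h$
and $\nabla^2h$, bounds the largest eigenvalue of $X\tp MX$ at a stationary
point, bounds the smallest one by a second argument, and estimates the terms of
$\nabla^2 h$ to find negative curvature. At feasible points it then computes
the tangent, normal and mixed blocks of $\nabla^2h$. The recent paper
\cite[Proposition 3.11]{JXL26} uses the same block computation.

Three of our ingredients have predecessors. Rank-one test directions made from
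singular vectors appear in \cite[Proposition 2.11 and Theorem 3.2]{XL21}. Our
factorization \eqref{eq:factor}, once multiplied by $s_i$, is a case of the
trace identity in \cite[Lemma 3.2]{JXL24}. Finally, related merit functions are
known to decrease under orthonormalization \cite[Section 3.3]{XLY21} and under
the mapping $\A$ \cite[Proposition 3.13]{XLT22}, and Lemma \ref{le:proj} is an
inequality of this type. We prove everything that we use.

\subsection{Motivation}

Take $n=p=1$ and $M=1$, so that $\A$ is the polynomial $a(t):=\frac12(3t-t^3)$.
Then
\[
h'(t)=(t^2-1)\left(\beta(t+t^3)-\tfrac32f'(a(t))\right).
\]
For large $\beta$ the second factor is increasing and vanishes near $0$. Thus
$h$ is a double well, with minima at the feasible points $\pm1$ and one maximum
between them. In general $\A$ applies $a$ to each singular value of $M^{1/2}X$
and keeps the singular vectors. Hence the same factorization holds for each
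singular value, although $f$ has no symmetry. The maximum accounts for the
saddle points. The wells show that projection onto $\SM$ does not increase $h$
near $\SM$, which is all that the second-order statement needs.

\subsection{Contributions}

We prove the global equivalence theorem as Theorems \ref{th:first} and
\ref{th:second}. Both rest on the single inequality \eqref{eq:key}, and two
observations replace the matrix estimates of \cite{JXL24}.
\begin{itemize}
\item At an infeasible stationary point, we examine the \emph{largest singular
value different from $1$}. This one choice gives both eigenvalue bounds and the
direction of negative curvature.
\item At a feasible stationary point, second-order stationarity means
minimality up to $o(\norm{Y-X}^2)$. The projection carries this property from
$\SM$ to $\Rnp$, so no block of $\nabla^2h$ has to be computed.
\end{itemize}
The assumptions and the saddle constant are those of \cite{JXL24}. The
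threshold is smaller by a factor of at least four times the condition number of
$M$, and it grows like $\sqrt p$ instead of $p$. As a supplement, we recover
the comparison of approximate stationary points in \cite[Theorem 3.16]{JXL24}.
The analysis of the stochastic algorithms in \cite[Section 4]{JXL24} is
independent of the equivalence theorem, and we do not revisit it.

\subsection{Organization}

Section \ref{sec:pre} fixes notation and recalls the optimality conditions.
Sections \ref{sec:basic}--\ref{sec:second} prove the equivalence theorem, and
Section \ref{sec:eps} contains the supplement. Section \ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}

\subsection{Notations}

We write $\inner{X,Y}:=\tr(X\tp Y)$, and $\norm{\cdot}$ is the Frobenius or
Euclidean norm. The extreme singular values of $M$ are $m:=\sigma_{\min}(M)$
and $\sigma_{\max}(M)$, and $\kappa:=\sigma_{\max}(M)/m$. We put
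\[
\Psi(B):=\tfrac12(B+B\tp),\qquad L(X):=\nabla f(X)-MX\Psi(X\tp\nabla f(X)).
\]
The tangent space at $X\in\SM$ is $\mathcal T_X:=\{T\in\Rnp:\Psi(X\tp MT)=0\}$.
The projection $\Pj(Y):=Y(Y\tp MY)^{-1/2}$ is smooth on the matrices of rank
$p$, takes values in $\SM$, and fixes every point of $\SM$.

With $L_0:=\norm{\nabla f(0)}$, our threshold for the penalty parameter is
\begin{equation}\label{eq:threshold}
\bar\beta:=\frac{3\left(\sqrt p\,L_g+\sqrt m\,L_0\right)}{m}.
\end{equation}
The threshold of \cite{JXL24} is any number
$\tilde\beta\ge 12\kappa\left(3(p+1)L_g+\sqrt m\,L_0\right)/m$. Thus
$\tilde\beta\ge4\kappa\bar\beta$, and our results apply whenever
$\beta\ge\tilde\beta$.

\subsection{Optimality conditions}

Second-order statements need one more assumption, as in \cite{JXL24}.

\begin{assumption}\label{as:twice}
The function $f$ is twice differentiable on $\Rnp$.
\end{assumption}

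\begin{definition}[\cite{AMS08,NW06}]
A point $X\in\SM$ is a first-order stationary point of \ref{soegs} if $L(X)=0$.
It is a second-order stationary point if, in addition,
\[
Q_X(T):=\inner{T,\nabla^2f(X)[T]-MT\Psi(X\tp\nabla f(X))}\ge0
\quad\text{for all }T\in\mathcal T_X.
\]
\end{definition}

When $X\in\SM$ and $L(X)=0$, the matrix $X\tp\nabla f(X)$ is symmetric. So this
is the second-order condition used in the proof of \cite[Theorem 3.14]{JXL24}.

\begin{definition}[\cite{JXL24,NW06}]
A point $X\in\Rnp$ is a first-order stationary point of \ref{cdfcp} if
$\nabla h(X)=0$. Such a point is a second-order stationary point if
$\nabla^2h(X)\succeq0$. It is a $c$-strict saddle point, where $c>0$, if
$\inner{D,\nabla^2h(X)[D]}\le-c\norm{D}^2$ for some $D\ne0$.
\end{definition}

Both second-order conditions can be read from function values. Call $X$
\emph{minimal to second order} for a function $\varphi$ on a set
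$\mathcal C\ni X$ if, for every $\delta>0$,
\[
\varphi(Y)\ge\varphi(X)-\delta\norm{Y-X}^2
\quad\text{for all $Y\in\mathcal C$ close enough to $X$.}
\]
The next lemma is the textbook argument for second-order conditions
(cf.\ \cite[Chapter 12]{NW06}).

\begin{lemma}\label{le:taylor}
Suppose Assumptions \ref{as:blanket} and \ref{as:twice} hold. A first-order
stationary point $X$ of \ref{cdfcp} (respectively, of \ref{soegs}) is
second-order stationary if and only if it is minimal to second order for $h$ on
$\Rnp$ (respectively, for $f$ on $\SM$).
\end{lemma}

\begin{proof}
For \ref{cdfcp} this is Taylor's formula with Peano remainder. For \ref{soegs},
apply that formula to the Lagrangian
$Y\mapsto f(Y)-\frac12\inner{\Psi(X\tp\nabla f(X)),Y\tp MY-I_p}$, which equals
$f$ on $\SM$ and has gradient $L(X)=0$ at $X$. It gives
\[
f(Y)-f(X)=\tfrac12Q_X(Y-X)+o(\norm{Y-X}^2),\qquad Y\in\SM.
\]
Since the unit sphere is compact, minimality to second order therefore means
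that $Q_X\ge0$ at all limit points of $(Y-X)/\norm{Y-X}$ as $Y\to X$ in
$\SM\setminus\{X\}$. These limit points are tangent, because
$2\Psi(X\tp M(Y-X))=-(Y-X)\tp M(Y-X)$. Every unit $T\in\mathcal T_X$ is one of
them, because $\Pj(X+tT)=X+tT+O(t^2)$.
\end{proof}

\section{Equivalence}

Section \ref{sec:basic} proves the scalar inequality. Section \ref{sec:first}
applies it at infeasible stationary points, and Section \ref{sec:second}
applies it near $\SM$.

\subsection{Basic properties of CDFCP}\label{sec:basic}

A thin singular value decomposition of $M^{1/2}X$ writes any $X\in\Rnp$, of any
rank, as
\begin{equation}\label{eq:svd}
X=U\Diag(s)V\tp,\qquad U\in\SM,\quad V\in\R^{p\times p}\text{ orthogonal},
\quad s\in[0,\infty)^p.
\end{equation}
The numbers $s_j^2$ are the eigenvalues of $X\tp MX$. We freeze $U$ and $V$,
with columns $u_j$ and $v_j$, and let $s$ vary in $\R^p$. Put
\[
W_j:=u_jv_j\tp,\qquad Z(s):=\sum_{j=1}^ps_jW_j,\qquad H(s):=h(Z(s)).
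\]
From $\norm{M^{1/2}Z(s)}=\norm{s}$ we get
\begin{equation}\label{eq:norm}
\norm{Z(s)}\le\norm{s}/\sqrt m,\qquad 0<\norm{W_j}\le1/\sqrt m.
\end{equation}
Below, the polynomial $a(t)=\frac12(3t-t^3)$ acts on vectors entrywise.

\begin{lemma}\label{le:key}
Suppose Assumption \ref{as:blanket} holds and $\beta\ge\bar\beta$. Then for
each $i$,
\begin{equation}\label{eq:factor}
\partial_iH(s)=(s_i^2-1)\,q_i(s),\quad\text{where}\quad
q_i(s):=\beta(s_i+s_i^3)-\tfrac32\inner{W_i,\nabla f(Z(a(s)))}.
\end{equation}
Moreover, if $0\le s_j\le\max\{2,s_i\}$ for all $j$, then
\begin{equation}\label{eq:key}
q_i(s)\ge\beta s_i-\bar\beta/2.
\end{equation}
\end{lemma}

\begin{proof}
Since $Z(s)\tp MZ(s)=V\Diag(s)^2V\tp$, we have $\A(Z(s))=Z(a(s))$ and
\[
H(s)=f(Z(a(s)))+\frac\beta6\sum_{j=1}^p(s_j^6-3s_j^2).
\]
Now \eqref{eq:factor} follows from $a'(t)=-\frac32(t^2-1)$ and
$t^5-t=(t^2-1)(t+t^3)$.

We have $|a(t)|\le1$ on $[0,2]$ and $|a(t)|\le t^3$ for $t\ge2$. So the
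condition on $s$ gives $|a(s_j)|\le1+s_i^3$ for all $j$. By \eqref{eq:norm} and
the bound $\norm{\nabla f(Y)}\le L_0+L_g\norm{Y}$,
\[
\tfrac32\inner{W_i,\nabla f(Z(a(s)))}
\le\frac{3}{2\sqrt m}\left(L_0+L_g\sqrt{\frac pm}\,(1+s_i^3)\right)
\le\frac{\bar\beta}{2}(1+s_i^3)\le\frac{\bar\beta}{2}+\beta s_i^3 .
\]
This is \eqref{eq:key}.
\end{proof}

\subsection{Relationships on first-order stationary points}\label{sec:first}

At feasible points the chain rule suffices, for any value of $\beta$.

\begin{proposition}\label{pr:feasible}
Suppose Assumption \ref{as:blanket} holds. Then $\nabla h(X)=L(X)$ for all
$X\in\SM$. In particular, \ref{soegs} and \ref{cdfcp} have the same first-order
stationary points in $\SM$.
\end{proposition}

\begin{proof}
The derivative of $C\mapsto\tr(C^3-3C)$ vanishes at $C=I_p$, so the penalty
term contributes nothing. The derivative of $\A$ at $X\in\SM$ along $D$ is
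$D-X\Psi(X\tp MD)$. Hence
$\inner{\nabla h(X),D}=\inner{\nabla f(X),D-X\Psi(X\tp MD)}=\inner{L(X),D}$.
\end{proof}

We can now prove the first half of the equivalence theorem.

\begin{theorem}\label{th:first}
Suppose Assumption \ref{as:blanket} holds and $\beta\ge\bar\beta$. Let $X$ be a
first-order stationary point of \ref{cdfcp}.
\begin{enumerate}[(1)]
\item If $X\in\SM$, then $X$ is a first-order stationary point of \ref{soegs}.
\item If $X\notin\SM$, then every eigenvalue of $X\tp MX$ other than $1$ is at
most $\bar\beta^2/(4\beta^2)$. If Assumption \ref{as:twice} also holds, then
$X$ is an $\frac{m\beta}{4}$-strict saddle point of \ref{cdfcp}.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (1) is Proposition \ref{pr:feasible}. For part (2), write $X=Z(s)$ as in
\eqref{eq:svd}, and let $s_i$ be the largest entry of $s$ different from $1$.
Since $\partial_iH(s)=\inner{W_i,\nabla h(X)}=0$, equation \eqref{eq:factor}
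gives $q_i(s)=0$. Each $s_j$ equals $1$ or is at most $s_i$, so \eqref{eq:key}
applies and yields
\[
s_i\le\frac{\bar\beta}{2\beta}\le\frac12 .
\]
This proves the eigenvalue bound.

Under Assumption \ref{as:twice}, we have
$\inner{W_i,\nabla^2f(\A(X))[W_i]}\le L_g/m\le\beta/3$ by \eqref{eq:norm} and
\eqref{eq:threshold}. Therefore
\[
\partial_iq_i(s)=\beta(1+3s_i^2)-\tfrac94(1-s_i^2)\inner{W_i,\nabla^2f(\A(X))[W_i]}
\ge\frac\beta4(1+12s_i^2).
\]
Differentiate \eqref{eq:factor} and use $q_i(s)=0$. Since $(1-t)(1+12t)\ge1$ on
$[0,\frac14]$, we obtain
\[
\inner{W_i,\nabla^2h(X)[W_i]}=\partial_i^2H(s)=-(1-s_i^2)\,\partial_iq_i(s)
\le-\frac\beta4\le-\frac{m\beta}{4}\norm{W_i}^2.\qedhere
\]
\end{proof}

\begin{remark}
Part (2) contains the bounds $\sigma_{\max}(X\tp MX)\le1$ and
$\sigma_{\min}(X\tp MX)\le\tilde\beta/(4\beta)$ of
\cite[Proposition 3.7 and Theorem 3.9]{JXL24}, as well as the saddle constant
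of \cite[Proposition 3.10]{JXL24}. The proof of the latter tests the Hessian on
$Xv_jv_j\tp=s_jW_j$ for the smallest $s_j$. That matrix is zero when $X$ is
rank deficient, for instance at the stationary point $X=0$ when
$\nabla f(0)=0$. The direction $W_i$ is never zero.
\end{remark}

\subsection{Relationships on second-order stationary points}\label{sec:second}

Near $\SM$, inequality \eqref{eq:key} shows that projecting does not increase
$h$.

\begin{lemma}\label{le:proj}
Suppose Assumption \ref{as:blanket} holds and $\beta\ge\bar\beta$. If all
eigenvalues of $Y\tp MY$ lie in $[\frac14,4]$, then $h(Y)\ge h(\Pj(Y))$.
\end{lemma}

\begin{proof}
Write $Y=Z(s)$ as in \eqref{eq:svd}. Then $s\in[\frac12,2]^p$ and
$\Pj(Y)=Z(1,\dots,1)$. Throughout this cube \eqref{eq:key} gives $q_i\ge0$, and
so $(s_i-1)\,\partial_iH(s)\ge0$. Hence moving the coordinates of $s$ to $1$,
one at a time, never increases $H$.
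\end{proof}

The second half of the equivalence theorem follows without further computation.

\begin{theorem}\label{th:second}
Suppose Assumptions \ref{as:blanket} and \ref{as:twice} hold and
$\beta\ge\bar\beta$. A point of $\Rnp$ is a second-order stationary point of
\ref{cdfcp} if and only if it is one of \ref{soegs}.
\end{theorem}

\begin{proof}
By Theorem \ref{th:first} and Proposition \ref{pr:feasible}, a second-order
stationary point $X$ of either problem is feasible and is first-order
stationary for both. On $\SM$ we have $h=f-\beta p/3$. By Lemma
\ref{le:taylor}, it thus suffices to show that $X$ is minimal to second order
for $h$ on $\Rnp$ if and only if it is so on $\SM$.

The first property implies the second by restriction. Conversely, assume the
second, and let $\delta>0$. Since $\Pj$ is smooth and fixes $X$, there is a
constant $c$ with $\norm{\Pj(Y)-X}\le c\norm{Y-X}$ near $X$. For all $Y\in\Rnp$
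close enough to $X$, Lemma \ref{le:proj} then gives
\[
h(Y)\ge h(\Pj(Y))\ge h(X)-\delta\norm{\Pj(Y)-X}^2\ge h(X)-c^2\delta\norm{Y-X}^2 .
\]
As $\delta$ is arbitrary, the first property holds.
\end{proof}

\subsection{Relationships on \texorpdfstring{$\varepsilon$}{epsilon}-first-order
stationary points}\label{sec:eps}

The proof of the equivalence theorem is now complete. The factorization
\eqref{eq:factor} also yields \cite[Theorem 3.16]{JXL24}, with the constant $3$
in place of $7$. Near $\SM$, this result shows that
$\norm{\nabla h(X)}=O(\varepsilon)$ exactly when $\norm{L(X)}$ and
$\norm{X\tp MX-I_p}$ are both $O(\varepsilon)$.

\begin{theorem}
Suppose Assumption \ref{as:blanket} holds and $\beta\ge\bar\beta$. If
$E:=X\tp MX-I_p$ satisfies $\norm{E}\le\frac16$, then
\[
\frac{1}{2\sqrt\kappa}\norm{L(X)}+\frac{\beta\sqrt m}{4}\norm{E}
\le\norm{\nabla h(X)}\le\norm{L(X)}+3\beta\sqrt{\sigma_{\max}(M)}\,\norm{E}.
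\]
\end{theorem}

\begin{proof}
Replace $(X,f,M)$ by $(M^{1/2}X,f(M^{-1/2}\,\cdot\,),I_n)$. This preserves $E$,
does not increase $\bar\beta$, and multiplies $\nabla h(X)$ and $L(X)$ on the
left by $M^{-1/2}$. So it suffices to prove, for $M=I_n$, that
\begin{equation}\label{eq:white}
\norm{\nabla h(X)-L(X)}\le3\beta\norm{E},\qquad
\norm{\nabla h(X)}\ge\tfrac12\norm{L(X)}+\tfrac\beta4\norm{E}.
\end{equation}
Write $X=Z(s)$, so that $s_j^2\in[\frac56,\frac76]$ and $s_j\in[0.9,1.1]$. Put
$G:=\nabla f(\A(X))$ and $B:=G-\nabla f(X)$. From $\sqrt pL_g+L_0\le\beta/3$,
$|a(s_j)|\le1$ and $\A(X)=X-\frac12XE$, we get
\[
\norm{G}\le\beta/3,\qquad \norm{\nabla f(X)}\le0.4\beta,\qquad
\norm{B}\le0.2\beta\norm{E}.
\]
The chain rule gives $\nabla h(X)=L(X)+R+\beta N$, where
\[
R:=B-X\Psi(X\tp B)-\tfrac12GE,\qquad N:=XE(E+2I_p)=\sum_{j=1}^p(s_j^5-s_j)W_j .
\]
Here $\norm{R}\le\frac{13}{6}\norm{B}+\frac\beta6\norm{E}\le0.6\beta\norm{E}$ and
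$\norm{N}\le1.1\cdot\frac{13}{6}\norm{E}\le2.4\norm{E}$. This proves the first
inequality in \eqref{eq:white}.

The matrices $W_j$ are now orthonormal. Let $\Pi$ and $\Pi^\perp$ be the
orthogonal projections onto their span and its complement. We have
$\norm{E}^2=\sum_j(s_j^2-1)^2$ and
\[
\inner{W_j,\nabla h(X)}=(s_j^2-1)\,q_j(s),\qquad
\inner{W_j,L(X)}=(1-s_j^2)\inner{W_j,\nabla f(X)},
\]
with $q_j(s)\ge\beta(0.9+0.9^3)-\frac32\norm{G}\ge\beta$. Hence
$\norm{\Pi\nabla h(X)}\ge\beta\norm{E}$ and $\norm{\Pi L(X)}\le0.4\beta\norm{E}$.
Since $\Pi^\perp N=0$,
\[
\norm{\Pi^\perp\nabla h(X)}\ge\norm{L(X)}-\norm{\Pi L(X)}-\norm{R}
\ge\norm{L(X)}-\beta\norm{E}.
\]
Finally, $\norm{\nabla h(X)}\ge\frac12\norm{\Pi^\perp\nabla h(X)}
+\frac34\norm{\Pi\nabla h(X)}$ by the Cauchy--Schwarz inequality. This gives
the second inequality in \eqref{eq:white}.
\end{proof}

\section{Conclusion}\label{sec:con}

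The global equivalence of \ref{soegs} and \ref{cdfcp}, due to Jiang, Xiao and
Liu, follows from the factorization $\partial_iH=(s_i^2-1)q_i$ and the bound
$q_i\ge\beta s_i-\bar\beta/2$. At an infeasible stationary point, the bound
forces a singular value into $[0,\frac12]$, and $h$ has negative curvature in
the corresponding direction. Near the manifold, the same bound gives
$h\ge h\circ\Pj$, which transfers second-order stationarity. We have not
determined the smallest threshold for which the equivalence holds.

\end{document}
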